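# How Many Least-Squares Solutions Are Needed to Solve an Overdetermined Linear System Approximately in a Given Norm?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $A$ be a real matrix with $m$ rows, let $b\in\mathbb R^m$, and let $\|\cdot\|$ be a norm on $\mathbb R^m$. Problem (P) asks for an $x$ at which $\|b-Ax\|$ takes its least value $\rho$. Sreedharan [12, 13] solved (P), for smooth strictly convex norms, by least-squares iterations. Those of [13] use $A$ in one way only: they solve $Ax=u$ in the ordinary $l^2$-sense for a succession of right sides $u$. No weights are introduced, so one factorization of $A$ serves throughout. We ask how many such solutions the best algorithm of this kind needs, and which property of the norm decides the number.

Let $F$ be the orthogonal projection onto $\operatorname{Im}(A)$, and let $E=I-F$. A *least-squares algorithm* is given $b$ and the norm, but not $A$. It chooses right sides $u_1,u_2,\dots$ deterministically, using the earlier answers, and is told $Fu_t$ for each. We call this a *solve*. Its output is an $l^2$-solution $x$ for the last right side. For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the least number of solves with which some algorithm attains

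$$\|b-Ax\|\le(1+\varepsilon)\rho\qquad\text{for all }A\text{ and }b.\tag{1.1}$$

Only solves are counted, arithmetic is exact, and the number of columns is unrestricted.

Write $(\,\cdot\mid\cdot\,)$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|'$ for the dual norm, and $B,B'$ for the unit balls of $\|\cdot\|,\|\cdot\|'$. Let $R,R'$ be the Euclidean radii of $B,B'$, and put $\kappa=RR'$.

A *tree* of depth $k$ assigns a unit vector $g_t$ (a *direction*) and a number $\beta_t$ to each sequence of signs $\sigma_1,\dots,\sigma_{t-1}$, $1\le t\le k$. A point $z$ *follows* the branch $\sigma\in\{\pm1\}^k$ with *margin* $r$ if

$$\sigma_t\big((g_t\mid z)-\beta_t\big)\ge r,\qquad t=1,\dots,k.\tag{1.2}$$

The tree lies *in* a set $Z$, with margin $r$, if every branch is so followed by a point of $Z$. One such point, chosen for each branch, is called a *leaf*. Let $d(Z,r)$ be the greatest depth of such a tree, with $d(\emptyset,r)=-1$. Thus $d(Z,r)$ counts how often $Z$ can be split recursively by slabs of width $2r$. Define

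$$D=\max_{r>0}\ \min\{d(B,r),\,d(B',1/r)\}.\tag{1.3}$$

Our main result (Theorems 4.4 and 5.2) is that, for every norm,

$$\frac{D+1}{CL}\le N(\varepsilon)\le\frac{CL^7(D+1)}{\varepsilon},\qquad L=\log\frac{4m\kappa}{\varepsilon},\tag{1.4}$$

where $C$ is an absolute constant. At any fixed accuracy, therefore, $D$ determines the number of solves up to logarithmic factors in $m\kappa$. No smoothness, strict convexity, or symmetry among the coordinates is assumed.

For a general norm, (1.4) leaves the dependence on $\varepsilon$ open. For the unweighted $l^p$-norm, $1<p<\infty$, $p\ne2$, we determine it (Theorems 4.6 and 5.3). Up to factors depending only on $p$,

$$N(\varepsilon)\asymp\min\{m,(m/\varepsilon)^\theta\},\qquad \theta=\frac{|p-2|}{2p+|p-2|}.\tag{1.5}$$

Conjugate exponents have the same $\theta$. In [13] the direct algorithms were expected to suit $p>2$ and the dual ones $p<2$. We do not compare those particular algorithms, but (1.5) shows that the two ranges are equally hard for the best one.

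Lemma 2.1 gives $D\le\kappa$, and equality can occur. Let $m=j^2$ and $\|z\|=\sum_i\max_l|z_{il}|$ on $j\times j$ arrays. Then $B$ contains the sign vectors supported on a row, and $B'$ those supported on a column, so $D=\kappa=\sqrt m$. By contrast, $\theta$ is always less than $1/3$.

The exponent $\theta$ occurs in the work of Adil, Kyng, Peng, and Sachdeva [1], who change the weights from solve to solve and obtain logarithmic dependence on $1/\varepsilon$. By (1.5), fixed weights achieve the same power of $m$, but not that dependence on $\varepsilon$. Lee, Rao, and Srivastava [6] used a fixed projection with an accelerated gradient method for flow problems. The closest earlier results known to us concern matrix-vector products for games on a simplex and a Euclidean ball, or on two simplices. There Karmarkar, O'Carroll, and Sidford [4] matched, up to logarithms, the lower bound $\varepsilon^{-2/3}$ of Kornowski and Shamir [5]; see [14] for randomized lower bounds. This corresponds to the exponent $1/3$ for the maximum norm. Those results treat particular convex bodies, whereas (1.4) gives an answer for each norm separately.

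The number $d(Z,r)$ is the sequential fat-shattering dimension of Rakhlin, Sridharan, and Tewari [11], which extends a notion of Littlestone [7]. Lemmas 2.1(b) and 2.4 are standard in that subject [2, 11]. The minimax and symmetrization argument in Theorem 4.3 follows [11], and a similar sum over scales appears in [3]. Our lower bounds construct the instance while the algorithm runs, as in [9].

Throughout, $P_W$ is the orthogonal projection onto $W$, $(v)$ is the span of $v$, and $\mathbb E$ denotes expectation. The constants $C$ are absolute, the constants $C_p$ depend only on $p$, and both may change from line to line.

## 2.

We first collect the facts needed about trees. In this section $Z$ is a nonempty set with $|z|\le R$ on $Z$, and

$$\Lambda=\Lambda(r)=3\log\big(4m(1+R/r)\big).$$

If two subsets of $Z$ of depth at least $k$ are separated by a slab of width $2r$, then $d(Z,r)\ge k+1$. Also, $d(P_HZ,r)$ is the greatest depth of a tree in $Z$ with margin $r$ and directions in the subspace $H$. To see this, project the directions onto $H$ and normalize them.

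**2.1. LEMMA.** (a) *$d(Z,r)\le R^2/r^2$.*

(b) *If $S$ is a set of leaves of a tree of depth $k$ and margin $r$, then $\#S\le\sum_{i\le d(S,r)}\binom ki$.*

*Proof.* Choose a leaf uniformly at random. Its conditional means given $\sigma_1,\dots,\sigma_t$ form a martingale whose increments have length at least $r$. Orthogonality of the increments gives (a).

The root divides a nonempty $S$ into two parts, at least one of which has smaller depth than $S$. Induction on $k$ and Pascal's rule give (b). Q.E.D.

**2.2. LEMMA.** *Let $S$ be a set of leaves of a tree in $Z$ of depth $k$ and margin $r$.*

(a) *Suppose $\#S\ge2$ and $\operatorname{diam}P_WS\le r$ for a subspace $W$. Then there are a unit vector $g\perp W$ and sets $S^\pm\subset S$, each with at least $\#S/(2k)$ points, such that $(g\mid z^+-z^-)\ge r$ for all $z^\pm\in S^\pm$.*

(b) *Suppose $\#S\ge e^{h\Lambda}$. Then there is a tree of depth $h$, each branch of which is followed with margin $r/2$ by at least $e^{-h\Lambda}\#S$ points of $S$. Its directions are orthonormal along each branch and lie in the span of the original directions.*

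*Proof.* (a) Descend from the root, always keeping the larger part of $S$. The $k$ discarded parts contain $\#S-1\ge\#S/2$ points in all. At some node, therefore, both parts $S^\pm$ have at least $\#S/(2k)$ points. Its direction $g_0$ satisfies $(g_0\mid z^+-z^-)\ge2r$, and $P_Wg_0$ contributes at most $r$ to this. Take $g$ to be $P_{W^\perp}g_0$, normalized.

(b) Apply (a) repeatedly, with $W$ the span of the directions already chosen on the branch. After each split, pass in each part to a subset on which $(g\mid z)$ varies by at most $r/\sqrt m$. This preserves $\operatorname{diam}P_WS\le r$. By the pigeonhole principle, a level need divide the number of points by no more than $2k(2R\sqrt m/r+1)$. By Lemma 2.1(a), this is at most $e^\Lambda$. Q.E.D.

**2.3. LEMMA.** *If $\lambda\ge1$, then $d(Z,r)\le C\lambda^2\Lambda\,(d(Z,\lambda r)+1)$.*

*Proof.* Take a tree in $Z$ of depth $d(Z,r)$ and margin $r$, and put $h=\lceil36\lambda^2\rceil$. Let $S$ be any set of at least $e^{h\Lambda}$ leaves, with mean $c$. In the tree of Lemma 2.2(b), take at each node the side away from $c$. Put $g=h^{-1/2}\sum\sigma_tg_t$ along this branch. Then $|g|=1$, and

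$$(g\mid z-c)\ge\sqrt h\,r/2\ge3\lambda r$$

for at least $e^{-h\Lambda}\#S$ points of $S$.

On $S$, the function $(g\mid z-c)$ has mean zero and is at least $-2R$. Hence it is at most $\lambda r$ on a fraction at least $r/(2R+r)\ge e^{-\Lambda}$ of $S$. We have found two subsets, each with at least $e^{-h\Lambda}\#S$ points, separated by a slab of width $2\lambda r$. Repeating the construction shows that $2^{d(Z,r)}\ge e^{nh\Lambda}$ implies $d(Z,\lambda r)\ge n$. Q.E.D.

A *forecast* of length $T$ is a rule assigning a number $\varphi_t$ to each sequence of unit vectors $g_1,\dots,g_t$, $t\le T$.

**2.4. LEMMA.** *There is a family of at most $\big(1+T(2R/r+2)\big)^{d(Z,r)}$ forecasts with the following property. For every $z\in Z$ and all unit vectors $g_1,\dots,g_T$, some member satisfies $|\varphi_t-(g_t\mid z)|\le2r$ for all $t$.*

*Proof.* Given a nonempty $Z_0\subset Z$ and a unit vector $g$, divide $Z_0$ according to the interval $[ir,(i+1)r)$ containing $(g\mid z)$. Parts of depth $d(Z_0,r)$ can occur only within three consecutive intervals. Let $\pi(Z_0,g)$ be the midpoint of three such intervals. If $z\in Z_0$ and $(g\mid z)$ differs from $\pi(Z_0,g)$ by more than $2r$, then the part containing $z$ has smaller depth. Put $\pi(\emptyset,g)=0$.

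Specify a forecast by a list of at most $d(Z,r)$ times, each with an interval meeting $[-R,R]$. The forecast keeps a set $Z_0$, initially $Z$. At an unlisted time it returns $\pi(Z_0,g_t)$. At a listed time it returns the midpoint of the listed interval and replaces $Z_0$ by the corresponding part.

Given $z$ and the $g_t$, list successively the times at which $\pi$ would err by more than $2r$, with the correct intervals. The point $z$ remains in $Z_0$, and each listed time lowers the depth. So the list has at most $d(Z,r)$ entries. Q.E.D.

## 3.

We now give the algorithm. A *strategy* for a set $Z$, with margin $a$, consists of a subspace $U$ and a rule producing points $c_1,c_2,\dots$. The point $c_t$ may depend on unit vectors $g_1,\dots,g_{t-1}\perp U$ supplied to the rule. The strategy has *cost* at most $n$ if $\dim U+T\le n$ whenever a single $z\in Z$ satisfies

$$(g_t\mid z-c_t)\ge a,\qquad t=1,\dots,T.$$

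At any moment, let $V$ and $K$ be the spans of the vectors $Fu_t$ and $Eu_t$, respectively, obtained so far. Let $Q$ be the orthogonal projection onto $(V+K)^\perp$, so that $Qu_t=0$ for every right side already used. The algorithm knows the numbers

$$\rho^+=\min_{v\in V}\|b-v\|,\qquad \rho^-=\min_{v\perp K}\|b-v\|,$$

and $\rho^-\le\rho\le\rho^+$.

**3.1. ALGORITHM.** *Step* 1. Solve with right side $b$. If $Eb=0$, stop.

*Step* 2. If $\rho^+\le(1+\varepsilon)\rho^-$, solve with a $v\in V$ attaining $\rho^+$, and stop. Otherwise begin a new *stage*. Define $\delta,\mu$ by $(1+\delta)^3=\rho^+/\rho^-$ and $\mu=(1+\delta)\rho^-$, and put

$$X=\{z\in B:\mu z-b\perp K\},\qquad Y=\{y\in B':y\perp V,\ (b\mid y)\ge(1+\delta)\mu\}.$$

During the stage $\delta$ and $\mu$ stay fixed, while $X$ and $Y$ shrink as $K$ and $V$ grow.

*Step* 3. Choose strategies for $X$ and $Y$, with margins $a,a'$ such that $aa'\le\delta$. Solve with each vector of a basis of each of their subspaces, and with the first point of each strategy.

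*Step* 4. If $X$ or $Y$ is empty, return to Step 2. Otherwise let $\hat z$ minimize $|Qz|$ on $X$, and let $\hat y$ minimize $|Qy|$ on $Y$.

*Step* 5. If $|Q\hat z|\ge a$, supply $Q\hat z/|Q\hat z|$ to the first strategy. Otherwise supply $Q\hat y/|Q\hat y|$ to the second. Solve with the new point produced, and return to Step 4.

**3.2. LEMMA.** (a) *A stage whose strategies have costs $n,n'$ uses at most $n+n'+2$ solves.*

(b) *Every stage has $\varepsilon/4\le\delta\le\kappa$, and each $\delta$ is at most $2/3$ of its predecessor. The output satisfies* (1.1).

(c) *At the start of a stage there are $z_0,y_0$, known to the algorithm, with $\|z_0\|=\|y_0\|'=1$, such that $(z\mid y_0)\ge1-\delta$ on $X$ and $(z_0\mid y)\ge1-\delta$ on $Y$.*

*Proof.* Let $z\in X$ and $y\in Y$. Since $b-\mu z\perp K$, $y\perp V$, $V\perp K$, and $Qb=0$,

$$\delta\mu\le(b-\mu z\mid y)=-\mu(Qz\mid Qy).\tag{3.2.1}$$

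Hence $|Q\hat z|\,|Q\hat y|\ge aa'$.

Suppose $|Q\hat z|\ge a$, and let $g=Q\hat z/|Q\hat z|$. Convexity of $X$ gives $(g\mid z)\ge a$ on $X$. Moreover, $g$ is orthogonal to the subspace of the strategy and to its current point $c$. Thus $(g\mid z-c)\ge a$ on $X$. In the other case $|Q\hat y|\ge a'$, and the same reasoning applies to $Y$. The sets only shrink, and both are nonempty whenever Step 5 is reached. This proves (a).

We use the usual duality formulas

$$\rho^+=\max\{(b\mid y):y\in B',\ y\perp V\},\qquad \rho^-=\max\{(b\mid y):y\in B'\cap K\}.$$

If $X$ becomes empty, the new $\rho^-$ exceeds $\mu$. If $Y$ becomes empty, the new $\rho^+$ is less than $(1+\delta)\mu$. In either case the new ratio is less than $(1+\delta)^2$, so the next $\delta$ is at most $2\delta/3$. After Step 1 we have $\rho^+\le R'|Eb|$ and $\rho^-\ge|Eb|/R$, whence $\delta\le\kappa$. A stage begins only if $\delta>(1+\varepsilon)^{1/3}-1\ge\varepsilon/4$. The stopping test gives (1.1).

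For (c), let $y_0$ attain the second maximum. Put $z_0=(b-v)/\rho^+$, where $v\in V$ attains $\rho^+$. Both inner products are then at least $1/(1+\delta)$. Q.E.D.

## 4.

It remains to find strategies of small cost. A strategy must name a point before it sees the next direction, whereas a forecast sees the direction first. We show that convexity makes up for this difference, once a suitable subspace is removed.

In 4.1–4.3 we fix $r>0$ and write $k=d(B,r)+1$ and $\Lambda=\Lambda(r)$. By Lemma 2.1(a), $\log k\le\Lambda$. Let $\gamma$ be a standard Gaussian vector in a subspace $W$. We use two known results, both found in [10].

*Pisier's inequality.* If $z(\gamma)\in B$ is measurable and $Gv=\mathbb E[(\gamma\mid v)z(\gamma)]$ for $v\in W$, then $\mathbb E\|G\gamma\|\le C\log(2m)$.

*Sudakov's inequality.* The set $P_WB$ can be covered by at most $\exp\big(C(\mathbb E\|\gamma\|')^2/\Delta^2\big)$ Euclidean balls of radius $\Delta$.

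**4.1. LEMMA.** *There is a subspace $U_0$ of dimension at most $2k$ such that $|P_{U_0^\perp}z|\le8kr$ on $B$ and, for every $W\perp U_0$,*

$$\mathbb E\|\gamma\|'\le Cr\Lambda(k\Lambda+\dim W).\tag{4.1.1}$$

*Proof.* Call $w_1,\dots,w_j$ *spread* if each vector is at Euclidean distance at least $2r$ from the span of its predecessors. Its *size* is $\mathbb E\|\sum\sigma_iw_i\|$, with independent fair signs.

For a spread sequence, the points $\frac12\sum\sigma_iw_i$ are the leaves of a tree of margin $r$: use the Gram–Schmidt directions in reverse order. If the size is at most 1, at least half of these points lie in $B$. Lemma 2.1(b) then gives $2^{j-1}\le\sum_{i<k}\binom ji$, so $j<2k$.

Among spread sequences of length $j\le4k$ and size at most $j/(4k)$, take a longest one, possibly empty. Its length is less than $2k$. Let $U_0$ be its span, and put $P=P_{U_0^\perp}$.

Suppose $1\le j\le2k$ and the vectors $Pw_1,\dots,Pw_j$ are orthogonal, each of length at least $\alpha>0$. Appending the vectors $2rw_i/\alpha$ keeps our sequence spread. By maximality and the triangle inequality, the appended sequence has size greater than $j/(4k)$. Therefore

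$$\alpha\le\frac{8kr}{j}\,\mathbb E\Big\|\sum_{i\le j}\sigma_iw_i\Big\|.\tag{4.1.2}$$

The case $j=1$ proves the first assertion.

Now choose $z(\gamma)\in B$ measurably with $(z(\gamma)\mid\gamma)=\|\gamma\|'$, and form $G$ as above. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the singular values of $PG$, with an orthonormal basis $v_i$ of $W$ as right singular vectors. Then

$$\mathbb E\|\gamma\|'=\sum_i(Gv_i\mid v_i)=\sum_i(PGv_i\mid v_i)\le\sum_i\alpha_i.$$

Jensen's and Pisier's inequalities give

$$\mathbb E\Big\|\sum_{i\le j}\sigma_iGv_i\Big\|\le\sqrt{\pi/2}\ \mathbb E\|G\gamma\|\le C\Lambda.$$

By (4.1.2), $\alpha_j\le Cr\Lambda k/j$ for $j\le2k$. Consequently $\alpha_j\le Cr\Lambda$ for larger $j$. Summation gives (4.1.1). Q.E.D.

**4.2. LEMMA.** *For $r\le\eta\le8kr$ there is a subspace $U_\eta\supset U_0$, of dimension at most $Ck\Lambda$, such that*

$$d(P_{U_\eta^\perp}B,\eta)\le Ck\Lambda^3r/\eta.\tag{4.2.1}$$

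*Proof.* If $\eta<20r$, take $U_\eta=U_0$. Otherwise put $M=\lfloor\eta/(20r)\rfloor$, so that $1\le M\le k$. Choose an integer $T$, with $k\Lambda\le T\le Ck\Lambda$, for which Lemma 2.4, applied to $B$ and $r$ with length $2T$, gives fewer than $\frac12e^{T/8}$ forecasts. Put $h=\lceil T/M\rceil$. Then

$$T\le Mh\le2T,\qquad h\le Ck\Lambda r/\eta.$$

It suffices to find $W\perp U_0$, of dimension at most $2T$, such that the projection of $B$ onto $(U_0+W)^\perp$ has depth at most $C_1\Lambda^2h$ at margin $\eta$. Here $C_1$ is a large absolute constant. Suppose that no such $W$ exists. We shall average $M$ trees and contradict the bound on the number of forecasts.

Fix $W\perp U_0$ with $\dim W\le2T$, and put $\Delta^2=\eta^2h/128$. By (4.1.1), $\mathbb E\|\gamma\|'\le Cr\Lambda T\le C\Lambda\eta h$. Thus $P_WB$ is covered by $\exp(C\Lambda^2h)$ balls of radius $\Delta$. By supposition, $B$ contains a tree with margin $\eta$, depth greater than $C_1\Lambda^2h$, and directions orthogonal to $U_0+W$. For large $C_1$, one of the balls contains the projections of at least $e^{h\Lambda}$ leaves. Lemma 2.2(b) now gives a tree $\mathcal T(W)$ in $B$, of depth $h$ and margin $\eta/2$, such that:

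(i) its directions are orthonormal along each branch and orthogonal to $U_0+W$;

(ii) the projections of its leaves onto $W$ lie in a ball of radius $\Delta$.

Start with $W_0=\{0\}$. For $i=1,\dots,M$, descend $\mathcal T(W_{i-1})$ using fresh fair signs. Let $W_i$ be the span of $W_{i-1}$ and the directions met. Let $w_i$ be the leaf reached minus the mean of the leaves of that tree. This produces signs $\sigma_t$ and orthonormal directions $g_t$, $t\le Mh$, with $g_t$ determined by the earlier signs. Put

$$z=\frac1{2M}\sum_iw_i\in B,\qquad \xi=\sum_iP_{W_{i-1}}w_i.$$

The terms of $\xi$ are martingale differences, so (ii) gives $\mathbb E|\xi|^2\le M\Delta^2$.

If $g_t$ belongs to the $i$th tree, then $\sum_{l>i}(g_t\mid w_l)=(g_t\mid\xi)$. The vectors $w_l$ with $l<i$, and the mean of the $i$th tree, are fixed before $\sigma_t$ is drawn. Hence there is a number $\beta_t$, determined by the earlier signs, for which

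$$\sigma_t\big(2M(g_t\mid z)-\beta_t\big)\ge\eta/2-|(g_t\mid\xi)|.\tag{4.2.2}$$

The expected number of $t$ with $|(g_t\mid\xi)|>\eta/4$ is at most $16M\Delta^2/\eta^2=Mh/8$. With probability at least $1/2$, there are at most $Mh/4$ such $t$. At every other $t$, a forecast that is accurate for $z$ satisfies

$$\sigma_t(2M\varphi_t-\beta_t)\ge\eta/4-4Mr>0.$$

So, with probability at least $1/2$, some forecast predicts three quarters of the signs. A fixed forecast does this with probability at most $e^{-Mh/8}\le e^{-T/8}$, by Hoeffding's inequality. This contradicts the choice of $T$. Q.E.D.

**4.3. THEOREM.** *The ball $B$ has a strategy with margin $10r$ and cost at most $Ck\Lambda^5$.*

*Proof.* Let $\eta$ range over the numbers $2^ir\le8kr$, $i\ge0$. There are at most $C\Lambda$ of them. Put $U=\sum_\eta U_\eta$ and $Z=P_{U^\perp}B$. Then $\dim U\le Ck\Lambda^2$, we have $|z|\le8kr$ on $Z$, and

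$$\eta\,d(Z,\eta)\le Ck\Lambda^3r\qquad\text{for each }\eta.\tag{4.3.1}$$

Call a subset of $Z$ *0-safe* if it is nonempty. Call it *$(n+1)$-safe* if for every $c\in Z$ there is a unit vector $g\perp U$ such that its intersection with $\{z:(g\mid z-c)\ge10r\}$ is $n$-safe. If $Z$ is not $T$-safe, this definition supplies a strategy of cost at most $\dim U+T$. We therefore suppose that $Z$ is $T$-safe, and bound $T$.

Consider an $(n+1)$-safe set. For each point $c$ of a finite $5r$-net of $Z$, take the corresponding $g$ and put $\beta=(g\mid c)+10r$. For every $z\in Z$, one of these pairs satisfies $\beta-(g\mid z)\ge5r$. Since $Z$ is compact and convex, the minimax theorem gives a probability law on the pairs such that

$$\mathbb E\,[\beta-(g\mid z)]\ge5r\qquad\text{for all }z\in Z.\tag{4.3.2}$$

Starting from $Z$, do the following $T$ times. Draw two independent pairs from the law belonging to the current set. Toss a fair coin to keep one of them, and intersect the current set with the kept half-space $(g\mid z)\ge\beta$. The last set is nonempty. Choose a point $z^*$ in it, depending only on the kept pairs.

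Let $e_t$ be the value of $\beta-(g\mid z^*)$ for the pair discarded at time $t$. Given all the kept pairs, that pair still has the law used at time $t$. Thus

$$\mathbb E\sum_te_t\ge5rT,\qquad e_t\le26kr.\tag{4.3.3}$$

Fix $\eta$, and let $n_\eta$ count the $t$ with $e_t>4\eta$. Give the $2T$ directions, in the order drawn, to the forecasts of Lemma 2.4 for $Z$ and $\eta$. Let $\Phi_\eta$ be the number of these forecasts. Say that a forecast *flags* a pair if $\beta-\varphi>2\eta$. A forecast accurate for $z^*$ flags no kept pair, and flags at least $n_\eta$ discarded ones.

For a fixed forecast, the flags at time $t$ are determined before the coin is tossed. The probability that it flags at least $j$ discarded pairs and no kept pair is therefore at most $2^{-j}$. Hence $\Pr(n_\eta\ge j)\le\Phi_\eta2^{-j}$, and $\mathbb En_\eta\le2+\log_2\Phi_\eta$.

Finally, $\sum_te_t\le4rT+\sum_\eta4\eta\,n_\eta$. By (4.3.1) and (4.3.3),

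$$rT\le\sum_\eta4\eta\,(2+\log_2\Phi_\eta)\le Crk\Lambda^4(\Lambda+\log T).$$

Since $\log k\le\Lambda$, it follows that $T\le Ck\Lambda^5$. Q.E.D.

**4.4. THEOREM.** *For every norm on $\mathbb R^m$ and $0<\varepsilon\le1$, we have $N(\varepsilon)\le CL^7(D+1)/\varepsilon$.*

*Proof.* Let $r_0$ be the least of the numbers $2^i/R'$, $i\ge0$, for which $d(B,r_0)\le D$. If $i=0$, then $d(B',2/r_0)=0$. If $i>0$, then $d(B,r_0/2)>D$, so $d(B',2/r_0)\le D$ by (1.3). In both cases $1/R'\le r_0\le2R$.

Put $\lambda^2=800/\varepsilon$, $r=r_0/\lambda$, and $r'=2/(\lambda r_0)$. Both $R/r$ and $R'/r'$ are at most $\kappa\lambda$, so the corresponding values of $\Lambda$ are at most $CL$. By Lemma 2.3, both $d(B,r)$ and $d(B',r')$ are at most $CL(D+1)/\varepsilon$.

Theorem 4.3, applied to the norm and its dual, gives strategies for $B$ and $B'$ of cost at most $CL^6(D+1)/\varepsilon$. The product of their margins is $100rr'=\varepsilon/4$. By Lemma 3.2 they serve in every stage, and there are at most $CL$ stages. Q.E.D.

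*Remark.* These strategies depend only on the norm and $\varepsilon$. We make no claim about the work needed to compute them.

For the $l^p$-norms, a variant of the method of centers of gravity avoids all logarithmic losses. Put $\psi(t)=\min(t^2,|t|)$. We use the following form of Grünbaum's theorem [8]: a log-concave probability density gives mass at least $1/e$ to each closed half-space containing its centroid.

**4.5. LEMMA.** *Let $I$ be a set of coordinates and $w\in\mathbb R^m$. If $\sum_{i\notin I}\psi((z_i-w_i)/a)\le h$ on $Z$, then $Z$ has a strategy with margin $a$ and cost at most $\#I+200h$.*

*Proof.* Let $U$ be the coordinate subspace belonging to $I$, and work in $U^\perp$. After translating and scaling, $w=0$, $a=5$, and $\sum\psi(z_i)\le25h$. Define

$$f_0(v)=e^{-\|v\|_1},\qquad f_t=f_{t-1}e^{-l_t},\qquad l_t(v)=\big(1-(g_t\mid v-c_t)\big)_+,$$

where $c_t$ is the centroid of $f_{t-1}$. These functions are log-concave, and $l_t\ge1$ on a half-space containing $c_t$. Hence

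$$\int f_t\le(1-e^{-1}+e^{-2})\int f_{t-1}\le e^{-1/4}\int f_{t-1}.$$

Suppose $z\in Z$ satisfies $(g_t\mid z-c_t)\ge5$ for $t\le T$. Let $\xi$ have density proportional to $f_0$. Its coordinates are independent, with variance 2, and

$$\mathbb E|z_i+\xi_i|-\mathbb E|\xi_i|=|z_i|+e^{-|z_i|}-1\le\psi(z_i),\qquad \mathbb E\,l_t(z+\xi)\le\tfrac1{16}\mathbb E(g_t\mid\xi)^2=\tfrac18.$$

By Jensen's inequality,

$$e^{-T/4}\ge\frac{\int f_T}{\int f_0}=\mathbb E\exp\Big(\|\xi\|_1-\|z+\xi\|_1-\sum_tl_t(z+\xi)\Big)\ge e^{-25h-T/8}.$$

Thus $T\le200h$. Q.E.D.

**4.6. THEOREM.** *For the $l^p$-norm, $1<p<\infty$, $p\ne2$, and $0<\varepsilon\le1$, we have $N(\varepsilon)\le C_p\min\{m,(m/\varepsilon)^\theta\}$.*

*Proof.* Solving with all coordinate vectors determines $F$, so $N(\varepsilon)\le m+1$. Let $q$ be conjugate to $p$. We describe the strategies when $p>2$; for $p<2$, interchange $X$ and $Y$.

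For any exponent $1<p<\infty$ and real $w,u$,

$$u^2(|w|+|u|)^{p-2}\le C_p\big(|w+u|^p-|w|^p-p|w|^{p-1}(\operatorname{sgn}w)\,u\big).$$

Indeed, by homogeneity take $w=0$ or $w=1$. In the latter case the quotient of the two sides is continuous for $u\ne0$, with finite limits at $0$ and $\pm\infty$.

Consider a stage with $\delta\le1$, and take $z_0,y_0$ from Lemma 3.2(c). Choose $w\in B$ and $w'\in B'$ with $(w\mid y_0)=(z_0\mid w')=1$. Put $u=z-w$ for $z\in X$, and $u'=y-w'$ for $y\in Y$. Summing the scalar inequality gives

$$\sum_i|u_i|^p\le C_p\delta,\qquad \sum_i u_i'^2(|w_i'|+|u_i'|)^{q-2}\le C_p\delta.\tag{4.6.1}$$

Define

$$k=(m/\delta)^\theta,\quad \omega=k^{-1/q},\quad a=m^{1/2-1/p}\delta^{1/p}k^{-1/2},\quad a'=\omega\sqrt\delta.$$

Since $\theta(3/2-1/p)=1/2-1/p$, we have $aa'=\delta$. Hölder's inequality gives $\sum\psi(u_i/a)\le|u|^2/a^2\le C_pk$.

The set $I=\{i:|w_i'|>\omega\}$ has at most $k$ elements. For $i\notin I$,

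$$\psi(u_i'/a')\le(2k/\delta)\,u_i'^2(|w_i'|+|u_i'|)^{q-2}.$$

In fact, the right side is at least $(u_i'/a')^2$ if $|u_i'|\le\omega$. Otherwise it is at least $(|u_i'|/\omega)^q/\delta\ge|u_i'|/a'$. By (4.6.1) and Lemma 4.5, the stage needs at most $C_p(m/\delta)^\theta$ solves.

If $\delta>1$, take $w=w'=0$. Then (4.6.1) holds on $B$ and $B'$ with 1 in place of $\delta$, and $I$ is empty. Multiply both of the resulting margins by $\sqrt\delta$. Since $\psi(t/\sqrt\delta)\le\psi(t)/\sqrt\delta$, the stage needs at most $2+C_pm^\theta/\sqrt\delta$ solves. There are at most $C\log(2m)\le C_pm^\theta$ such stages.

By Lemma 3.2(b), the remaining sums are bounded by geometric series. The total is at most $C_p(m/\varepsilon)^\theta$. Q.E.D.

## 5.

We turn to the lower bounds. Both rest on the following way of answering an algorithm.

**5.1. LEMMA.** *Suppose that, for right sides $u_1,\dots,u_N$ presented one at a time, one can always construct subspaces $U_0\subset\cdots\subset U_N$ and vectors $z,y$ such that:*

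(i) *$u_t\in U_t$, and both $U_t$ and $P_{U_t}z$ are fixed before $u_{t+1}$ is presented;*

(ii) *$(P_{U_t}z\mid y)=\Gamma$ for $0\le t\le N$;*

(iii) *$\Gamma>(1+\varepsilon)\|z\|\,\|y\|'$.*

*Then $N(\varepsilon)>N$.*

*Proof.* Put $b=P_{U_0}z$ and $v_t=P_{U_t}z-P_{U_{t-1}}z$. Answer $u_t$ by its projection onto the span of $v_1,\dots,v_t$. At the end, let $A$ have columns $v_1,\dots,v_N$ and $z-P_{U_N}z$. The columns after the $t$th are orthogonal to $U_t$, so every answer was $Fu_t$.

Since $z-b\in\operatorname{Im}(A)$, we have $\rho\le\|z\|$. By (ii), $(b\mid y)=\Gamma$ and $(v_t\mid y)=0$. The output $Ax$ is a combination of the $v_t$, so $\|b-Ax\|\ge\Gamma/\|y\|'>(1+\varepsilon)\rho$. Q.E.D.

**5.2. THEOREM.** *For every norm on $\mathbb R^m$ and $0<\varepsilon\le1$,*

$$N(\varepsilon)\ge\frac{D+1}{C\log(4m\kappa)}.$$

*Proof.* We may take $\varepsilon=1$ and, since $N(1)\ge1$, assume $D\ge1$. Scale the norm so that $B$ and $B'$ both contain trees of depth $D$ and margin 1. Then $1\le R,R'\le\kappa$. Put $\tau=1/(2\kappa\sqrt m)$.

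We maintain sets $S,S'$ of leaves of these two trees, a subspace $W$, and vectors $\bar z,\bar y\in W$. Initially $S,S'$ contain all the leaves and $W=\{0\}$. To *adjoin* a unit vector $g\perp W$ means to do the following. Choose numbers $a,a'$, and shrink $S,S'$ so that

$$|(g\mid z)-a|\le\tau\ \text{ on }S,\qquad |(g\mid y)-a'|\le\tau\ \text{ on }S'.$$

Then replace $W,\bar z,\bar y$ by $W+(g)$, $\bar z+ag$, $\bar y+a'g$. Unless otherwise stated, we keep the points belonging to a most populous interval of length $\tau$, and take $a,a'$ to be values attained by kept points.

At all times $|P_Wz-\bar z|\le1/(2\kappa)$ on $S$, and likewise on $S'$. Therefore

$$\tilde z=\bar z+P_{W^\perp}z\in\tfrac32B,\qquad \tilde y=\bar y+P_{W^\perp}y\in\tfrac32B'\qquad(z\in S,\ y\in S').\tag{5.2.1}$$

For a subspace $H\subset W$, put $f(H)=(P_H\bar z\mid\bar y)$. Later adjunctions change neither $P_H\bar z$ nor $f(H)$. We need two special adjunctions.

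*Lengthening.* Since $\operatorname{diam}P_WS\le1$, Lemma 2.2(a) gives $g\perp W$ and sets $S^\pm$. On one of them, $|(g\mid z)|\ge1/2$ throughout. Pass to that set and adjoin $g$, obtaining $|a|\ge1/2$. The same procedure with $S'$ gives $|a'|\ge1/2$.

*Correction.* Suppose $f(W)>3$, and let $c$ be the mean of $P_{W^\perp}z$ over $S$. Averaging $(\tilde z\mid\tilde y)$ over $S$ and using (5.2.1), we find

$$|f(W)+(c\mid y)|\le9/4\qquad\text{for every }y\in S'.$$

Thus $(c\mid y)<0$, and $c\ne0$. Put $g=c/|c|$. The function $(g\mid z)$ has mean $|c|$ on $S$ and is at most $\kappa$. It therefore exceeds $|c|-\tau$ on a fraction at least $\tau/(2\kappa)$ of $S$. Apply the pigeonhole principle to these points, using the intervals $(a-\tau,a]$ with $a=|c|,|c|+\tau,\dots$. We can then adjoin $g$ with $a\ge|c|$ and with $a'=(g\mid y)<0$ for some $y\in S'$. The new value of $f(W)$ is

$$f(W)+aa'\le f(W)+(c\mid y)\le3.$$

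If instead $f(W)<-3$, the same adjunction has $a'>0$ and makes $f(W)\ge-3$.

We now construct $U_0,U_1,\dots$ with $f(U_t)=5$. In round $t$ proceed as follows, making a correction only when it is needed.

1. If $t\ge1$ and $u_t\notin W$, adjoin the normalized vector $P_{W^\perp}u_t$. Call the current space $W^0$.
2. Correct to obtain $W^1$ with $f(W^1)\le3$.
3. Correct to obtain $W^2$ with $f(W^2)\ge-3$.
4. Lengthen 64 times with $S$ and 64 times with $S'$. Then correct to obtain $W^3$ with $f(W^3)\ge-3$.

On a subspace $H\subset W^3$ of dimension at least 2, the quadratic form $e\mapsto(e\mid\bar z)(e\mid\bar y)$ has extreme eigenvalues

$$\lambda_\pm(H)=\tfrac12\big(f(H)\pm|P_H\bar z|\,|P_H\bar y|\big).$$

Here $\lambda_-\le0\le\lambda_+$, and all other eigenvalues vanish. The form takes every value in $[\lambda_-,\lambda_+]$ on the unit sphere of $H$. Its trace $f(H_1)$ on any subspace $H_1\subset H$ lies in the same interval.

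The projections of $\bar z$ and $\bar y$ onto $W^3\ominus W^2$ both have length at least 4. So some unit vector $e_1$ in that space satisfies

$$f\big(W^2+(e_1)\big)\ge\tfrac12\big(f(W^2)+f(W^3)+16\big)\ge5.$$

Since also $f(W^1)\le3$, the number $5-f(W^0)$ lies between two traces on subspaces of $H=W^3\ominus W^0$. Hence there is a unit vector $e\in H$ with $f(W^0+(e))=5$. Put $U_t=W^0+(e)$. This contains $u_t$ and $U_{t-1}$ when $t\ge1$.

A round makes at most 132 adjunctions. Since $D\le\kappa$, each divides $\#S$ and $\#S'$ by at most $(4m\kappa)^C$. Thus rounds $0,\dots,N$ can be completed, with at least two points left in each set, whenever $D\ge C(N+1)\log(4m\kappa)$. The final vectors $\tilde z,\tilde y$ then satisfy the hypotheses of Lemma 5.1 with $\Gamma=5>2\cdot\frac94$, and so $N(1)>N$. Together with $N(1)\ge1$, this proves the theorem. Q.E.D.

**5.3. THEOREM.** *For the $l^p$-norm, $1<p<\infty$, $p\ne2$, and $0<\varepsilon\le1$, we have $N(\varepsilon)\ge\frac1{100}\min\{m,(m/\varepsilon)^\theta\}$.*

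*Proof.* Let $p>2$, with conjugate $q$. For $p<2$, interchange $z$ and $y$ in the construction. Put $N=N(\varepsilon)$ and $k=3N+1$. If the assertion fails, then $k\le\frac1{25}\min\{m,(m/\varepsilon)^\theta\}$.

Choose a set $J$ of $k$ coordinates, with indicator $\mathbf 1_J$. Outside $J$ choose $k$ disjoint blocks of a common size $l\ge m/(4k)$. Let $w_1,\dots,w_k$ be their indicators, normalized in $|\cdot|$. Put $z_0=k^{-1/p}\mathbf 1_J$ and $y_0=k^{-1/q}\mathbf 1_J$, so that $(z_0\mid y_0)=1$.

For $t=0,\dots,N$, after seeing $u_1,\dots,u_t$, choose two unit vectors. Take $\xi_t$ in the span of the $w_i$, orthogonal to $u_1,\dots,u_t$, to the earlier $\xi_s$, and to every $w_i$ with $|(w_i\mid\sum_{s<t}\xi_s)|>1$. There are at most $t$ such $w_i$, so this imposes at most $3t<k$ conditions. Take $\zeta_t$ supported on $J$, orthogonal to $\mathbf 1_J$, to $u_1,\dots,u_t$, and to the earlier $\zeta_s$. This imposes at most $2t+1<k$ conditions.

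Define

$$z=z_0+a\sum_t\xi_t,\quad y=y_0+a'\sum_t\zeta_t,\qquad a=\tfrac12\sqrt l\,(\varepsilon/m)^{1/p},\quad a'=\sqrt\varepsilon\,k^{-1/q}.$$

Let $U_t$ be spanned by $z_0,y_0,u_1,\dots,u_t$, by the $\xi_s,\zeta_s$ with $s<t$, and by $\xi_t+\zeta_t$. These spaces increase, and

$$P_{U_t}z=z_0+a\sum_{s<t}\xi_s+\tfrac a2(\xi_t+\zeta_t).$$

The analogous formula holds for $y$. Conditions (i) and (ii) of Lemma 5.1 follow, with $\Gamma=1+aa'/2$.

By construction, $|(w_i\mid\sum_t\xi_t)|\le2$ for every $i$, so $\|z\|_p^p\le1+\varepsilon$. Since $y$ is supported on $J$, we have $\|y\|_q\le k^{1/q-1/2}|y|\le\sqrt{1+\varepsilon}$. Thus $\|z\|_p\|y\|_q\le1+\varepsilon$. Finally,

$$aa'\ge\tfrac14\,\varepsilon\,\big((m/\varepsilon)^\theta/k\big)^{3/2-1/p}>6\varepsilon.$$

Hence $\Gamma>1+3\varepsilon\ge(1+\varepsilon)^2$. Lemma 5.1 gives $N(\varepsilon)>N$, a contradiction. Q.E.D.
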